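\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\hs}{\widehat{s}}
\begin{document}

\title{\textbf{The worst-case cost of model selection based on R\'{e}nyi's
pseudodistances under non-normal errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model selection criterion based on R\'{e}nyi's pseudodistance (RP) is
intended for regression data that are not normal, yet its explicit penalty
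is computed under normality. This paper determines how much can be lost
when the errors follow another law, assuming only that this law has a
unique and interior best-fitting location and scale. For tuning parameter
$\alpha$, errors of finite variance and models of growing dimension, the
loss of the selected fit is asymptotically at most $(1+\alpha)^2$ times
the risk of the best least squares fit among the candidates. The constant
is sharp. Among scale mixtures of normal laws the normal law is least
favourable, and the sharp constant is $(1+\alpha)^3/(1+2\alpha)^{3/2}$.
Without any moment condition, the correct penalty exceeds the normal-theory
one by a factor of at most $\sqrt{8/e}$, whatever $\alpha$ is. This is below
the factor $2$ at which over-fitting becomes unbounded. Finally, the exact
worst-case probability of over-fitting is obtained for nested models.
\end{abstract}

\section{Introduction}

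Suppose that several linear regression models are proposed for the same
responses, and that one of them has to be chosen from the data. The usual
tool is the Akaike information criterion (AIC) \cite{aka}, and two of its
properties explain this. Shibata \cite{shi81} and Li \cite{li} showed that
criteria of this kind predict asymptotically as well as the best least
squares fit among the candidates. Shibata \cite{shi76} and Woodroofe
\cite{woo} showed that, when a small model is correct, the number of
superfluous parameters selected has a proper limit law. On the other hand,
least squares is very sensitive to outlying responses.

For this reason, many robust versions of AIC have been proposed. Ronchetti
\cite{ron} gave one for M-estimators, and Burman and Nolan \cite{buno}
treated general loss functions with a penalty estimated from the residuals.
Mattheou et al. \cite{mlk}, Kurata and Hamada \cite{kuha} and Mandal and
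Ghosh \cite{magh} used the density power divergence; see \cite{egma,gomo}
for recent related criteria. Toma et al. \cite{tkt} used R\'{e}nyi's
pseudodistance (RP) \cite{jhhb,btv}, also called $\gamma$-divergence
\cite{fueg}. Felipe, Jaenada, Miranda and Pardo \cite{fjmp} extended the RP
criterion to independent but not identically distributed observations. For
the multiple linear regression model (MLRM) with normal errors they
computed the penalty explicitly. They also found that a correct model with
$r$ restrictions is preferred to the full model with limiting probability
$\Pr(\chi^2_r<2r)$, for every value of the tuning parameter $\alpha$.

This explicit criterion is used precisely when normality is in doubt, and
then two things may go wrong. First, the estimator is redescending and its
asymptotic variance might be much larger than that of least squares.
Second, the penalty is no longer the right one. If it fell below one half
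of the right one, the criterion would run to the largest models, as in the
minimal penalty phenomenon of Birg\'{e} and Massart \cite{bima}. We
therefore ask: \emph{over all error distributions, how much worse than
least squares can selection by the RP criterion be?}

For a single fixed model, questions of this type go back to Hodges and
Lehmann \cite{hole} and Chernoff and Savage \cite{chsa} for rank tests, and
to Bickel \cite{bic} for trimmed means; see \cite{hsv} for later work. The
efficiency calculations for RP in \cite{btv,cjp}, and the recent optimal
trade-offs of Roy et al. \cite{roy}, are made at the assumed parametric
model. We know of no bound of Hodges--Lehmann type for the RP estimator,
nor of one that covers the selection step of a divergence-based criterion.

The purpose of this paper is to give a sharp answer. The price, for
estimation and selection together, is a factor $(1+\alpha)^2$ in prediction
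loss (Theorem \ref{th:oracle}). Moreover, the ratio of the right penalty to
the normal-theory one is at most
\begin{equation}\label{rhoalpha}
\rho_\alpha=\left(\frac{1+2\alpha}{1+\alpha}\right)^{3/2}
\exp\left(-\frac{\alpha}{2(1+\alpha)}\right)<\sqrt{8/e}=1.7155\ldots,
\end{equation}
so the minimal penalty is never reached. The probability found in
\cite{fjmp} has the sharp lower bound $\Pr(\chi^2_r<2r/\rho_\alpha)$
(Theorem \ref{th:nested}). Both facts come from the way RP estimates the
scale: the scale equation determines the curvature of the objective
function in the regression coefficients.

Section 2 defines the quantities that govern the criterion and solves the
extremal problems for them. Section 3 gives an expansion of the criterion
that is uniform over models of growing dimension. Section 4 contains the
comparison with least squares, and Section 5 treats restricted models.
Section 6 lists numerical values of the constants, and Section 7 concludes.

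\section{R\'{e}nyi's pseudodistance for the MLRM with non-normal errors}

Let
\[
Y_i=m_i+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where $\mm=(m_1,\ldots,m_n)^T$ is not random and the $\varepsilon_i$ are
independent copies of a variable $\varepsilon$ with distribution $G$. We
write $v\le\infty$ for the variance of $G$. Candidate model
$s\in\{1,\ldots,l\}$ has a fixed design matrix $\mathbb{X}_s$, whose column
space $S_s$ has dimension $p_s$ and contains $\one=(1,\ldots,1)^T$. We
identify $\boldsymbol{\beta}$ with $\ff=\mathbb{X}_s\boldsymbol{\beta}$. No
candidate needs to be correct. The vector $\mm$ and the list of candidates
may change with $n$, while $G$ and $\alpha>0$ are fixed. Put
\[
a=\frac{\alpha}{1+\alpha},\quad b=\frac a2,\quad \kappa=(1+a)^{-3/2},\quad
c_\alpha=\left(\frac{1+\alpha}{2\pi}\right)^{b},\quad
\varphi_\sigma(t)=\sigma^{-a}e^{-\alpha t^2/(2\sigma^2)}.
\]
The RP objective function of \cite{fjmp} is
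$H_{n,\alpha}=(1-c_\alpha J_n)/\alpha$, where
\[
J_n(\ff,\sigma)=\frac1n\sum_{i=1}^n\varphi_\sigma(Y_i-f_i).
\]
If $f_1=Y_1$ and $\sigma\to0$, then $J_n\to\infty$; degeneracies of this
kind are discussed in \cite{kmb}. So the scale has to be bounded below, and
we fix a constant $\smin>0$ for this purpose.

\begin{definition}
The {\bf minimum RP estimator (MRPE)} $(\widehat{\ff}_s,\widehat\sigma_s)$
in model $s$ is a global maximizer of $J_n$ on $S_s\times[\smin,\infty)$,
and $\widehat J_s$ is the maximum. The {\bf selected model} $\hs$ is a
minimizer of
\begin{equation}\label{crit}
RP_{NH}(s)=\frac{1-c_\alpha\widehat J_s}{\alpha}
+\frac{c_\alpha\kappa\,\widehat\sigma_s^{-a}}{n}
\left(p_s+\frac{3\alpha^2+4\alpha+2}{2(1+\alpha)(1+2\alpha)}\right).
\end{equation}
\end{definition}

The maximum is attained. Indeed, along a maximizing sequence we may assume
that $\sigma$ converges and that each $f_i$ converges or tends to
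$\pm\infty$, and the finite limits are coordinates of some element of
$S_s$. The penalty in (\ref{crit}) is
$n^{-1}trace(\boldsymbol{\Omega}_n\boldsymbol{\Psi}_n^{-1})$ evaluated under
normality, as in \cite[Section 3.1]{fjmp}. (The constant $K_1$ printed there
contains a factor $1/\alpha$ that cancels on differentiating
$H_{n,\alpha}$. We use the value of the trace, which gives AIC as
$\alpha\to0$.)

Let $J(\mu,\sigma)=E\varphi_\sigma(\varepsilon-\mu)$. This function is
smooth and tends to zero as $|\mu|+\sigma\to\infty$. Our only standing
assumption on $G$ is that its best-fitting parameter is unique and
interior.

\begin{description}
\item[C1.] $J$ has a unique maximizer $(\mu_0,\sigma_0)$ on
$\mathbb{R}\times[\smin,\infty)$, and $\sigma_0>\smin$.
\end{description}

For instance, let $G$ have a bounded, symmetric and unimodal density. Then,
for all but countably many $\alpha$, {\bf C1} holds once $\smin$ is small
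enough. Here $\mu_0$ is the centre of symmetry, and $\sigma_0/\sqrt\alpha$
maximizes $\log Ee^{-(\varepsilon-\mu_0)^2/(2g^2)}-a\log g$ over $g>0$. This
maximum is attained and is a convex function of $a$, and the maximizer is
unique wherever that function is differentiable.

Under {\bf C1}, write
\[
h=\frac{\sigma_0}{\sqrt\alpha},\qquad
U=\frac{(\varepsilon-\mu_0)^2}{2h^2},\qquad \omega=Ee^{-U},\qquad
\tE[X]=\frac{E[Xe^{-U}]}{\omega}.
\]
The equations $\partial_\mu J=\partial_\sigma J=0$ are the weighted moment
equations of Windham \cite{win},
\begin{equation}\label{stat}
\tE[\varepsilon-\mu_0]=0,\qquad \tE[U]=b.
\end{equation}
The second one determines the curvature in $\mu$:
\begin{equation}\label{curv}
A:=-\partial^2_\mu J(\mu_0,\sigma_0)
=\sigma_0^{-a}h^{-2}\omega\,\tE[1-2U]=a\,\omega\,\sigma_0^{-a-2}>0 .
\end{equation}

\begin{definition}
The {\bf pseudo-error} is
$\eta=(1+\alpha)(\varepsilon-\mu_0)e^{-U}/\omega$. The {\bf true variance}
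$V$, the {\bf nominal variance} $\tau$, their ratio $\rho$ and the
{\bf net penalty} $P$ are
\[
V=E\eta^2,\qquad \tau=\frac{(1+\alpha)\kappa\sigma_0^2}{\omega},\qquad
\rho=\frac V\tau,\qquad P=2\tau-V .
\]
\end{definition}

The variable $\eta$ is bounded and has mean zero, and substitution gives
\begin{equation}\label{rho}
\kappa\rho=\frac{\tE[Ue^{-U}]}{b},\qquad A\tau=\alpha\kappa\sigma_0^{-a},
\qquad E[\eta(\varepsilon-\mu_0)]=\sigma_0^2 .
\end{equation}
We shall see in Section 3 that, apart from the intercept, the MRPE behaves
as least squares with errors $\eta$. Hence $v/V$ is its asymptotic relative
efficiency. The criterion behaves as Mallows' $C_p$ for these errors, but
it charges $2\tau$ for each parameter where $2V$ would be right. The next
theorem bounds these quantities. Note that $\rho_\alpha$ in
(\ref{rhoalpha}) equals $e^{-b}/\kappa$.

\begin{theorem}\label{th:const}
Assume {\bf C1}.
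\begin{enumerate}
\item[(a)] $0<\rho\le\rho_\alpha\le\min(1+a,\sqrt{8/e})$, and so $P>0$. If
$\sigma_0\ge\sqrt2\,\smin$, then also $\rho>1/3$.
\item[(b)] If $v<\infty$, then $\max(V,P)\le(1+\alpha)^2v$.
\item[(c)] Let $G=(1-w)G_0+wG_1$, where $0\le w<1$, $G_1$ is arbitrary and
$G_0$ has finite variance $v_0\ge\smin^2/(1+\alpha)$. Put
$v_w=v_0(1-w)^{-1/b}$. Then $V\le(1+\alpha)^2v_w$ and
$P\le2(1+\alpha)^2v_w$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $ue^{-u}$ is concave on $[0,2]$ and decreasing on
$[1,\infty)$. Its tangent at $b<1/2$ has positive slope, and therefore lies
above it on all of $[0,\infty)$. By (\ref{stat}) we get
$0<\tE[Ue^{-U}]\le be^{-b}$, that is, $0<\rho\le\rho_\alpha$. Next,
$\log\rho_\alpha=\frac32\log(1+a)-\frac a2$ is at most $\log(1+a)$. As a
function of $a\in[0,1]$ it is concave and increases strictly from $0$ to
$\frac12\log(8/e)$. Since $8/e>2$, it follows that
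\begin{equation}\label{twob}
2^b\le\rho_\alpha<\sqrt{8/e}.
\end{equation}
If $\sigma_0\ge\sqrt2\,\smin$, then
$J(\mu_0,\sigma_0/\sqrt2)\le J(\mu_0,\sigma_0)$, which reads
$\tE[e^{-U}]\le2^{-b}$. The inequality $1-e^{-u}\le u(1+e^{-u})/2$ now gives
$1-2^{-b}\le b(1+\kappa\rho)/2$. Using $1-e^{-t}\ge t-t^2/2$ and
$1/\kappa\ge1+3b$, we obtain
\[
\rho\ge(1+3b)\left(2\log2-1-b(\log2)^2\right).
\]
The right side is concave in $b$ and exceeds $0.36$ at $b=0$ and $b=1/2$.

(b) Two applications of Jensen's inequality give
\begin{equation}\label{jensen}
\frac1\omega=\tE[e^U]\ge e^b,\qquad
J(E\varepsilon,\sigma)\ge\sigma^{-a}e^{-\alpha v/(2\sigma^2)}.
\end{equation}
Also $J(E\varepsilon,\sigma)\le\sigma_0^{-a}\omega$ for every
$\sigma\ge\smin$. Let $x=(1+\alpha)v/\sigma_0^2$. The choice
$\sigma=\sigma_0$ yields $e^{-bx}\le\omega\le e^{-b}$, so $x\ge1$. Hence
$\sigma=\sigma_0\sqrt x$ is admissible, and it yields
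$\omega\ge x^{-b}e^{-b}$. Therefore
\begin{equation}\label{tau}
V\le\rho_\alpha\tau=\frac{(1+\alpha)^2v\,e^{-b}}{x\,\omega}
\le(1+\alpha)^2v\,x^{b-1}\le(1+\alpha)^2v .
\end{equation}
To bound $P$ we need a lower bound on $V$. By (\ref{rho}), the covariance
of $\eta$ and $\varepsilon$ is $\sigma_0^2$, so
$V\ge\sigma_0^4/v=(1+\alpha)^2v/x^2$. Together with (\ref{tau}) and
(\ref{twob}), this gives
\[
\frac{P}{(1+\alpha)^2v}\le\frac1x\left(2\Big(\frac x2\Big)^b-\frac1x\right)
\le1,
\]
because $(x/2)^b\le\max(1,x/2)\le(x+1/x)/2$.

(c) Apply the second inequality in (\ref{jensen}) to $G_0$, at the
admissible scale $\sigma^2=(1+\alpha)v_0$, and discard the contribution of
$G_1$. With $x=(1+\alpha)v_w/\sigma_0^2$ we get $\omega\ge x^{-b}e^{-b}$,
and $\omega\le e^{-b}$ forces $x\ge1$. Thus (\ref{tau}) holds with $v_w$ in
place of $v$. Finally, $P\le2\tau\le2\rho_\alpha\tau$.
\end{proof}

\subsection{Example: The least favourable errors}\label{ex:two}

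By a change of units, assume $\smin=\sqrt\alpha$. Let $G_\varsigma$ be the
mixture of $\mathcal{N}(-1,\varsigma^2)$ and $\mathcal{N}(1,\varsigma^2)$
with equal weights, where $0\le\varsigma^2<\min(1,1/\alpha)$. With
$g=\sigma/\sqrt\alpha$ and $H^2=g^2+\varsigma^2$,
\[
\alpha^bJ(\mu,\sigma)=\frac{g^{1-a}}{H}\cdot
\frac{e^{-(1-\mu)^2/(2H^2)}+e^{-(1+\mu)^2/(2H^2)}}{2}.
\]
If $H\ge1$, the only maximizer in $\mu$ is $0$, since $\log\cosh t<t^2/2$
for $t\ne0$. In the same range,
\[
\frac{\partial\log J(0,\sigma)}{\partial\log g}
=1-a-\left(1-\frac{\varsigma^2}{H^2}\right)\left(1-\frac1{H^2}\right)
\]
decreases strictly from $1-a$ to $-a$. At its zero we have $H^2\ge1/a$, and
so $g>1$. Hence {\bf C1} holds. For $\varsigma=0$ we find $h^2=1/a$,
$U\equiv b$ and $\eta=\pm(1+\alpha)$, so that
\begin{equation}\label{extreme}
\rho=\rho_\alpha,\qquad V=(1+\alpha)^2v .
\end{equation}
By continuity, the smooth laws $G_\varsigma$ approach these values as
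$\varsigma\to0$. Thus \emph{the minimum of the efficiency $v/V$ over all
laws satisfying {\bf C1} is $(1+\alpha)^{-2}$}.

For small $\alpha$ this owes very little to the bound $\smin$. Take
$\varsigma=e^{-1/(5a)}$. When $H\le1$ we have
$\alpha^bJ\le\varsigma^{-a}(1+e^{-1/2})/2<0.99$, whereas
$\alpha^bJ(0,\sqrt{1+\alpha})\to1$ as $\alpha\to0$. So for small $\alpha$ the
point $(0,\sigma_0)$ maximizes $J$ over all $\sigma>0$. The second
derivatives of $t^2e^{-t^2/h^2}$ and $e^{-t^2/(2h^2)}$ are bounded uniformly
in $h\ge1$, and hence $V/v=(1+\alpha)^2(1+O(\varsigma^2))$. The error is
exponentially small in $1/\alpha$.

\subsection{Example: Scale mixtures of normal errors}

This class contains the Student, Laplace, logistic and scale-contaminated
normal laws. Put
\[
\gamma_\alpha=(1-a^2)^{-3/2}=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}} .
\]
A normal law with $v>\smin^2$ satisfies {\bf C1} and has
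$V=\tau=P=\gamma_\alpha v$. It is the least favourable member of the class.

\begin{theorem}\label{th:mix}
Let $\varepsilon=\Sigma Z$, where $Z$ is standard normal and independent of
$\Sigma\ge0$, and assume {\bf C1}. Then $\rho\le1$. If $v<\infty$, then
$V\le P\le\gamma_\alpha v$.
\end{theorem}

\begin{proof}
Here $\mu_0=0$. Let $\theta=\Sigma^2/(h^2+\Sigma^2)$. Given $\Sigma$, the
expectations of $e^{-U}$, $2Ue^{-U}$, $2Ue^{-2U}$ and $2U$ are
$(1-\theta)^{1/2}$ times
\[
1,\qquad\theta,\qquad\theta(1+\theta)^{-3/2},\qquad\theta(1-\theta)^{-3/2},
\]
respectively. Thus $\tE[\theta]=a$ and
$a\kappa\rho=\tE[\theta(1+\theta)^{-3/2}]$. The last integrand is concave on
$[0,1]$, so $\rho\le1$ and $V\le P$.

Now let $y=v/\sigma_0^2$ and $z=(1-a)^{1/2}/\omega$, so that
$\tau=\gamma_\alpha vz/y$. Jensen's inequality gives
\[
\frac1\omega=\tE[(1-\theta)^{-1/2}]\ge(1-a)^{-1/2},\qquad
J(0,\sigma)\ge\sigma^{-a}\left(1+\frac{\alpha v}{\sigma^2}\right)^{-1/2}.
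\]
As in the previous proof, $\sigma=\sigma_0$ yields $y\ge1$, and then
$\sigma^2=v$ yields $z\le y^b\le y^a$. With the expectation
$E^*[X]=\tE[\theta X]/a$ we have
\[
\rho=E^*\left[\Big(\frac{1+a}{1+\theta}\Big)^{3/2}\right],\qquad
yz=E^*\left[\Big(\frac{1-a}{1-\theta}\Big)^{3/2}\right].
\]
Let $q=(1-a)/(1+a)$. The concave function $\log(1+\theta)+q\log(1-\theta)$ is
largest at $\theta=a$, so
$\frac{1+a}{1+\theta}\ge\big(\frac{1-a}{1-\theta}\big)^{-q}$. By convexity of
$t^{-q}$,
\[
\rho\ge(yz)^{-q}\ge z/y,
\]
where the last inequality is equivalent to $z\le y^a$. Consequently
$P=(2-\rho)\tau\le(2-\rho)\rho\,\gamma_\alpha v\le\gamma_\alpha v$.
\end{proof}

\section{The RP criterion with a growing number of parameters}

On $\mathbb{R}^n$ we use the inner product
$\langle\uu,\uu'\rangle=n^{-1}\sum_iu_iu_i'$ and its norm $\|\cdot\|$. Let
$W=S_1+\cdots+S_l$ and $K=\dim W$, and let $\Pi_s$ and $\Pi$ be the
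orthogonal projections on $S_s$ and $W$. Since $G$ has no preferred centre,
$\mm$ is identified only up to a constant, and we measure the loss by
\[
L_s=\min_{t\in\mathbb{R}}\|\widehat{\ff}_s-\mm-t\one\|^2 .
\]
Define also
\begin{gather*}
B_s=\|\mm-\Pi_s\mm\|^2,\qquad R_s=B_s+\frac{p_s}{n},\qquad
\RR(t)=\min_s\left(B_s+t\,\frac{p_s}{n}\right),\\
\delta_n=\frac Kn\log\frac{en}{K},\qquad \Delta_n=\RR(1)+\delta_n .
\end{gather*}
We impose two conditions on the candidates. Neither involves $G$.

\begin{description}
\item[C2.] $\sup_n\sum_se^{-tnR_s}<\infty$ for every $t>0$.
\item[C3.] $\Delta_n\to0$ and, for every $\Gamma<\infty$,
\[
\sup\left\{\frac{\sum_id_i^2\min(d_i^2,1)}{\sum_id_i^2}:\
\dd\in W-\mm,\ 0<\|\dd\|^2\le\Gamma\Delta_n\right\}\to0 .
\]
\end{description}

Condition {\bf C2} is of the type used in \cite{shi81}. It holds for every
strictly nested list and for every list of bounded length. Condition
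{\bf C3} is a Lindeberg condition. Given $\Delta_n\to0$, it holds in each of
the following two situations.
\begin{itemize}
\item $\max_i|(\mm-\Pi\mm)_i|\to0$ and $n\Delta_n\max_i\Pi_{ii}\to0$. Then
$\max_i|d_i|\to0$, because $(\Pi\dd)_i^2\le n\Pi_{ii}\|\dd\|^2$. If some
candidate contains $\mm$ and the leverages $\Pi_{ii}$ are $O(K/n)$, it
suffices that $K^2\log n=o(n)$.
\item The squared coordinates of the unit vectors $\uu$ of
$W+\mathbb{R}\mm$ are uniformly integrable, that is,
$\limsup_n\sup_{\uu}n^{-1}\sum_iu_i^2I_{\{|u_i|>t\}}\to0$ as $t\to\infty$.
Then no restriction on $K$ beyond $K=o(n)$ is needed.
\end{itemize}

We need two lemmas, both obtained from standard concentration inequalities.

\begin{lemma}\label{le:max}
Let $\xi_i(\vartheta)$ be a function of $\varepsilon_i$ that is continuous in
a Euclidean parameter $\vartheta$, and let $0<u\le M$ and $k,C_0\ge1$.
Suppose that, for every value of the errors, the vectors
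$(\xi_i(\vartheta))_{i\le n}$ have norm at most $u$ and can be covered by
$(C_0M/t)^{C_0k}$ balls of radius $t$, for all $0<t\le u$. Then, for $x>0$,
with probability at least $1-2e^{-x}$,
\[
\sup_\vartheta\left|\frac1n\sum_{i=1}^n
\big(\xi_i(\vartheta)-E\xi_i(\vartheta)\big)\right|
\le Cu\sqrt{\frac{k\log(eM/u)+x}{n}},
\]
where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Call the supremum $X$, and let
$X'=\sup_\vartheta|n^{-1}\sum_i\epsilon_i'\xi_i(\vartheta)|$, with
independent random signs $\epsilon_i'$. By symmetrization
\cite[Lemma 2.3.6]{vw}, $Ee^{\lambda X}\le Ee^{2\lambda X'}$ for $\lambda>0$.
Condition on the errors. Dudley's bound \cite[Corollary 2.2.8]{vw} shows
that the mean of $X'$ is at most $x_0=Cu\sqrt{k\log(eM/u)/n}$. Moreover,
$X'$ is a convex function of the signs with Euclidean Lipschitz constant
$u/\sqrt n$, so it exceeds its mean by $t$ with probability at most
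$e^{-nt^2/(8u^2)}$ \cite[Theorem 6.10]{blm}. Hence
$Ee^{\lambda X}\le2\exp(2\lambda x_0+C\lambda^2u^2/n)$, and Chernoff's bound
completes the argument.
\end{proof}

Let $\et$ be the vector of the pseudo-errors of
$\varepsilon_1,\ldots,\varepsilon_n$, and put
\[
F_s=\big|\|\Pi_s\et\|^2-Vp_s/n\big|+2\big|\langle\et,\mm-\Pi_s\mm\rangle\big| .
\]

\begin{lemma}\label{le:quad}
Under {\bf C1} and {\bf C2}, $\max_sF_s/R_s=O_p(1)$. Moreover, for every
$t>0$,
\[
\lim_{M\to\infty}\ \sup_n\
\Pr\left(F_s>tR_s\text{ for some $s$ with }nR_s\ge M\right)=0 .
\]
\end{lemma}

\begin{proof}
The $\eta_i$ are independent, bounded and centred. The Hanson--Wright
inequality \cite{ruve} gives
$\Pr(|\et^T\Pi_s\et-Vp_s|>y)\le2e^{-c\min(y^2/p_s,\,y)}$. Hoeffding's
inequality gives $\Pr(|\et^T(\mm-\Pi_s\mm)|>y)\le2e^{-cy^2/(nB_s)}$. Thus
\[
\Pr(F_s>tR_s)\le4\exp\left(-c'\min(t,t^2)\,nR_s\right).
\]
Both claims follow by summing over $s$, using {\bf C2} and $nR_s\ge1$.
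\end{proof}

Expansions of M-estimators in growing dimension are classical; see for
example \cite{hesh}. Here we need one that applies to the global optimum of
a non-concave function and is uniform over misspecified models. Thanks to
(\ref{curv}), it requires no assumption on the Hessian of $J$.

\begin{theorem}\label{th:rep}
Assume {\bf C1--C3}. For every sufficiently large constant $\Gamma$, the
set $\mathcal{S}_\Gamma=\{s:B_s\le\Gamma\Delta_n\}$ contains $\hs$ with
probability tending to one. There is a random variable $\Xi_n$, the same
for all models, such that
$\mathcal{C}_s=\frac{2\alpha}{c_\alpha A}RP_{NH}(s)-\Xi_n$ satisfies
\begin{equation}\label{repC}
\mathcal{C}_s=B_s+2\langle\et,\mm-\Pi_s\mm\rangle-\|\Pi_s\et\|^2
+2\tau\frac{p_s}{n}+o_p(R_s).
\end{equation}
Moreover,
\begin{gather}
\min_t\|\widehat{\ff}_s-\Pi_s(\mm+\et)-t\one\|^2=o_p(R_s),\label{repf}\\
L_s=B_s+\|\Pi_s\et\|^2-\langle\et,\one\rangle^2+o_p(R_s).\label{repL}
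\end{gather}
All three remainders are uniform in $s\in\mathcal{S}_\Gamma$.
\end{theorem}

\begin{proof}
We write w.h.p.\ for ``with probability tending to one''. The constants
$c,C>0$ depend only on $\alpha$, $\smin$ and $G$. All derivatives of
$\varphi_\sigma(t)$ are bounded on $\mathbb{R}\times[\smin,\infty)$. By
{\bf C1}, the supremum of $J$ outside any neighbourhood of
$(\mu_0,\sigma_0)$ is smaller than $J(\mu_0,\sigma_0)$.

By (\ref{curv}) and the implicit function theorem, on a compact interval
$\mathcal{I}\subset(\smin,\infty)$ around $\sigma_0$ there is a smooth
function $\mu(\sigma)$ with $\mu(\sigma_0)=\mu_0$ and
$\partial_\mu J(\mu(\sigma),\sigma)=0$. Let
\[
\zeta_i(t,\sigma)=\varphi_\sigma(\varepsilon_i-\mu(\sigma)-t)
-\varphi_\sigma(\varepsilon_i-\mu(\sigma)).
\]
After shrinking $\mathcal{I}$, Taylor's formula and the separation of the
maximum give, for all $t\in\mathbb{R}$ and $\sigma\in\mathcal{I}$,
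\begin{gather}
|\zeta_i|\le C\min(|t|,1),\qquad
c\min(t^2,1)\le-E\zeta_i\le C\min(t^2,1),\label{pop1}\\
\left|E\zeta_i+At^2/2\right|\le
Ct^2\big(\min(|t|,1)+|\sigma-\sigma_0|\big).\label{pop2}
\end{gather}
Put $T(\sigma)=J_n(\mm+\mu(\sigma)\one,\sigma)$ and
$D(\dd,\sigma)=n^{-1}\sum_i\zeta_i(d_i,\sigma)$. Then
\begin{equation}\label{split}
J_n(\mm+\mu(\sigma)\one+\dd,\sigma)=T(\sigma)+D(\dd,\sigma),
\end{equation}
and $T$ does not depend on the model. Let $T^*=T(\sigma^*)$ be its maximum
on $\mathcal{I}$.

\emph{Step 1: the scale.} Fix the errors, and let
$\ff\in W+\mathbb{R}\mm$ and $\sigma\ge\smin$ vary. The vectors
$((Y_i-f_i)/\sigma)_{i\le n}$ lie in a linear space of dimension at most
$K+2$, and $e^{-\alpha t^2/2}$ is a difference of two bounded monotone
functions. By the entropy bound for VC classes
\cite[Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]{vw}, the vectors
$(\varphi_\sigma(Y_i-f_i))_{i\le n}$ can be covered by $(C/t)^{CK}$ balls of
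radius $t\le1$. The same holds for their differences. Lemma \ref{le:max},
with $x=n\delta_n\ge\log n$, gives $\sup|J_n-EJ_n|\le C\sqrt{\delta_n}$
w.h.p.

Now $EJ_n(\ff,\sigma)\le\max_\mu J(\mu,\sigma)$, while
$T^*\ge T(\sigma_0)$ and $ET(\sigma_0)=J(\mu_0,\sigma_0)$. So there are
numbers $\nu_n\to0$ such that w.h.p., for all such $(\ff,\sigma)$,
\begin{equation}\label{scale}
J_n(\ff,\sigma)\ge T^*-\sqrt{\Delta_n}\quad\Longrightarrow\quad
|\sigma-\sigma_0|\le\nu_n .
\end{equation}
In particular $|\sigma^*-\sigma_0|\le\nu_n$.

\emph{Step 2: the fitted values.} Let
$|\dd|_*^2=n^{-1}\sum_i\min(d_i^2,1)\le1$. Apply Lemma \ref{le:max} to
$\zeta_i(d_i,\sigma)$ on each set
\[
\{(\dd,\sigma):\ \dd\in W-\mm,\ \sigma\in\mathcal{I},\
|\dd|_*\le2^j\sqrt{\delta_n}\},\qquad j\ge0,\quad 2^j\sqrt{\delta_n}\le2,
\]
with $u=C2^j\sqrt{\delta_n}$, $M=2C$, $k=K$ and $x=n\delta_n$. There are
$O(\log n)$ such sets. So w.h.p.\
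$|D-ED|\le C(|\dd|_*\sqrt{\delta_n}+\delta_n)$ throughout
$(W-\mm)\times\mathcal{I}$, and (\ref{pop1}) gives
\begin{equation}\label{ratio}
-C(|\dd|_*^2+\delta_n)\le D(\dd,\sigma)\le-c|\dd|_*^2+C\delta_n .
\end{equation}

Next, for any constant $C_1$ and large $n$,
\begin{equation}\label{norms}
\dd\in W-\mm,\quad|\dd|_*^2\le C_1\Delta_n\quad\Longrightarrow\quad
\|\dd\|^2\le2(C_1+1)\Delta_n .
\end{equation}
Indeed, $\|\Pi\mm-\mm\|^2\le\Delta_n$, so every point $\dd'$ of the segment
from $\Pi\mm-\mm$ to $\dd$ has $|\dd'|_*^2\le(C_1+1)\Delta_n$. If
(\ref{norms}) failed, one of these points would have
$\|\dd'\|^2=2(C_1+1)\Delta_n$. But $\min(t^2,1)\ge t^2-t^2\min(t^2,1)$, so
{\bf C3} would give $|\dd'|_*^2\ge(1-o(1))\|\dd'\|^2$, a contradiction.

When $\widehat\sigma_s\in\mathcal{I}$, write
$\widehat{\dd}_s=\widehat{\ff}_s-\mm-\mu(\widehat\sigma_s)\one\in S_s-\mm$.
Then $D(\widehat{\dd}_s,\widehat\sigma_s)\ge\widehat J_s-T^*$. By
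(\ref{scale})--(\ref{norms}), for every $C_2$ there is $C_3$ such that
w.h.p., for all $s$,
\begin{equation}\label{local}
\widehat J_s\ge T^*-C_2\Delta_n\ \Longrightarrow\
|\widehat\sigma_s-\sigma_0|\le\nu_n\ \text{ and }\
B_s\le\|\widehat{\dd}_s\|^2\le C_3\Delta_n .
\end{equation}
On the other hand, (\ref{split}) and (\ref{ratio}) at
$(\Pi_s\mm-\mm,\sigma^*)$ give $\widehat J_s\ge T^*-C(B_s+\delta_n)$ for all
$s$. The penalty in (\ref{crit}) lies between $0$ and $Cp_s/n$. Comparing
$\hs$ with a minimizer of $R_s$, we get $\widehat J_{\hs}\ge T^*-C\Delta_n$.
So (\ref{local}) shows that $\hs\in\mathcal{S}_\Gamma$ w.h.p.\ if $\Gamma$ is
large. Fix such a $\Gamma$. The conclusion of (\ref{local}) then holds
w.h.p.\ for all $s\in\mathcal{S}_\Gamma$, with some $C_3\ge\Gamma+1$.

\emph{Step 3: the quadratic approximation.} Let
$\xi_i(t,\sigma)=\zeta_i(t,\sigma)-A\eta_it$. Then $E\xi_i=E\zeta_i$,
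$\xi_i(0,\sigma)=0$ and $\partial_t\xi_i(0,\sigma_0)=0$. Hence
\[
|\xi_i|\le C|t|\big(\min(|t|,1)+|\sigma-\sigma_0|\big),\qquad
|\partial_t\xi_i|\le C,\qquad|\partial_\sigma\xi_i|\le C|t| .
\]
In this step we consider only pairs $(\dd,\sigma)$ with $\dd\in W-\mm$,
$\|\dd\|^2\le C_3\Delta_n$ and $|\sigma-\sigma_0|\le\nu_n$. By {\bf C3},
(\ref{pop2}) and the Cauchy--Schwarz inequality, there are numbers
$\lambda_n\to0$ in $(0,1]$ such that, for large $n$ and all such pairs,
\[
\|(\xi_i(d_i,\sigma))_{i\le n}\|\le\lambda_n\|\dd\|,\qquad
\left|ED(\dd,\sigma)+\tfrac A2\|\dd\|^2\right|\le\lambda_n\|\dd\|^2 .
\]
For a model $s$ and an integer $j\ge0$, put $M^2=2^jR_s$ and take the pairs
with $\dd\in S_s-\mm$ and $\|\dd\|\le M$. By the bounds on the derivatives,
the corresponding vectors $(\xi_i(d_i,\sigma))_{i\le n}$ can be covered by
$(CM/t)^{p_s+1}$ balls of radius $t\le M$. Apply Lemma \ref{le:max} with
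$u=\lambda_nM$, $k=p_s\le nM^2$ and $x=nM^2/\lambda_n$. The resulting bound
is at most $C\sqrt{\lambda_n}M^2$. It fails for some $(s,j)$ with
probability at most
\[
2\sum_s\sum_{j\ge0}e^{-2^jnR_s/\lambda_n}
\le4e^{1-1/\lambda_n}\sum_se^{-nR_s}\longrightarrow0,
\]
by {\bf C2}. If $\dd\in S_s-\mm$, then $\|\dd\|^2\ge B_s$, so the least $j$
with $\|\dd\|\le M$ has $M^2\le2(\|\dd\|^2+p_s/n)$. Put
$Q(\dd)=\|\dd\|^2-2\langle\et,\dd\rangle$. We have shown that w.h.p., for
all $s$ and all the pairs considered with $\dd\in S_s-\mm$,
\begin{equation}\label{quad}
\left|\tfrac2AD(\dd,\sigma)+Q(\dd)\right|
\le C\sqrt{\lambda_n}\left(\|\dd\|^2+p_s/n\right).
\end{equation}

\emph{Step 4: conclusion.} Let $\dd_s=\Pi_s(\mm+\et)-\mm$. For
$\dd\in S_s-\mm$ we have $Q(\dd)=Q(\dd_s)+\|\dd-\dd_s\|^2$, and
\[
Q(\dd_s)=B_s+2\langle\et,\mm-\Pi_s\mm\rangle-\|\Pi_s\et\|^2,\qquad
\|\dd_s\|^2=B_s+\|\Pi_s\et\|^2 .
\]
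Since $E\|\Pi\et\|^2=VK/n=o(\delta_n)$, w.h.p.\ $\|\dd_s\|^2\le C_3\Delta_n$
for all $s\in\mathcal{S}_\Gamma$. By (\ref{split}) and the definition of the
MRPE,
\[
D(\dd_s,\sigma^*)\le\widehat J_s-T^*\le D(\widehat{\dd}_s,\widehat\sigma_s).
\]
Apply (\ref{quad}) to both ends. Use
$\|\widehat{\dd}_s\|^2\le2\|\widehat{\dd}_s-\dd_s\|^2+2\|\dd_s\|^2$, and note
that $\max_s\|\dd_s\|^2/R_s=O_p(1)$ by Lemma \ref{le:quad}. We obtain,
uniformly on $\mathcal{S}_\Gamma$,
\[
\|\widehat{\dd}_s-\dd_s\|^2=o_p(R_s),\qquad
\tfrac2A(T^*-\widehat J_s)=Q(\dd_s)+o_p(R_s).
\]
The first relation gives (\ref{repf}) and (\ref{repL}). By (\ref{rho}) and
(\ref{local}), the penalty in (\ref{crit}) multiplied by
$2\alpha/(c_\alpha A)$ equals $2\tau p_s/n+O(\nu_np_s/n)$ plus a term that
does not depend on $s$. The second relation therefore gives (\ref{repC}).
\end{proof}

\section{Comparison with least squares}

If $v<\infty$, the least squares fit in model $s$ has expected loss
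$B_s+v(p_s-1)/n$. So when $n\RR(1)\to\infty$, the quantity $\RR(v)$ is
asymptotically the smallest least squares risk among the candidates. This
is the benchmark that AIC attains under the conditions of \cite{shi81,li}.
We can now state the main result.

\begin{theorem}\label{th:oracle}
Assume {\bf C1--C3} and $n\RR(1)\to\infty$.
\begin{enumerate}
\item[(a)] If $v<\infty$, then
\begin{align}
L_{\hs}&\le(1+o_p(1))\min_s\left(\frac{\rho_\alpha}{2-\rho_\alpha}B_s
+(1+\alpha)^2v\,\frac{p_s}{n}\right)\label{main1}\\
&\le\left((1+\alpha)^2+o_p(1)\right)\RR(v).\label{main2}
\end{align}
\item[(b)] If moreover $G$ is a scale mixture of normal laws, then
\[
L_{\hs}\le(1+o_p(1))\RR(\gamma_\alpha v)\le(\gamma_\alpha+o_p(1))\RR(v).
\]
\item[(c)] If $G$ is a contaminated law as in Theorem \ref{th:const}(c),
then
\[
L_{\hs}\le\left(2(1+\alpha)^2+o_p(1)\right)\RR(v_w).
\]
\item[(d)] If $\sigma_0\ge\sqrt2\,\smin$, then
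$L_{\hs}\le(6.04+o_p(1))\min_sL_s$, for every $\alpha$ and with no moment
condition.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Gamma\ge\max(1,P,V)$ large enough for Theorem \ref{th:rep}. Then
$\mathcal{S}_\Gamma$ contains the models that attain $\RR(P)$. Since
$n\RR(1)\to\infty$, Lemma \ref{le:quad} gives $\max_sF_s/R_s=o_p(1)$. Also
$\langle\et,\one\rangle^2=O_p(1/n)$. Both $V$ and $P$ are positive by
Theorem \ref{th:const}(a). So, uniformly on $\mathcal{S}_\Gamma$,
\begin{equation}\label{det}
\mathcal{C}_s=(1+o_p(1))\left(B_s+P\frac{p_s}{n}\right),\qquad
L_s=(1+o_p(1))\left(B_s+V\frac{p_s}{n}\right).
\end{equation}
The first relation shows that $B_{\hs}+Pp_{\hs}/n=(1+o_p(1))\RR(P)$. The
second then gives $L_{\hs}\le(1+o_p(1))\max(1,V/P)\RR(P)$, that is,
\begin{equation}\label{gen}
L_{\hs}\le(1+o_p(1))\min_s\left(\max\Big(1,\frac VP\Big)B_s
+\max(V,P)\frac{p_s}{n}\right).
\end{equation}
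By Theorem \ref{th:const}(a) and (\ref{twob}),
\[
\max\Big(1,\frac VP\Big)=\max\Big(1,\frac{\rho}{2-\rho}\Big)
\le\frac{\rho_\alpha}{2-\rho_\alpha}\le\frac{1+a}{1-a}=1+2\alpha
\le(1+\alpha)^2 .
\]
Now (a), (b) and (c) follow from (\ref{gen}) by Theorem \ref{th:const}(b),
Theorem \ref{th:mix} and Theorem \ref{th:const}(c), respectively.

For (d), the minimum in (\ref{gen}) is at most $\max(V/P,P/V)\RR(V)$. From
$1/3<\rho<\sqrt{8/e}$ we get $V/P<6.04$ and $P/V<5$. Finally,
$\min_sL_s\ge(1+o_p(1))\RR(V)$. This follows from (\ref{det}) on
$\mathcal{S}_\Gamma$, and from $L_s\ge B_s>\Gamma\Delta_n\ge\RR(V)$ outside
it.
\end{proof}

\subsection{Example: The constants are attained in a one-way layout}

Divide the observations into $K=\lfloor n^{1/3}\rfloor$ groups whose sizes
differ by at most one. Let $S_1$ consist of the constant vectors, and let
$S_2=W$ consist of the vectors that are constant within groups. Fix $t>1$
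and choose $\mm\in W$ with $B_1=tPK/n$. Then {\bf C2} and {\bf C3} hold,
and $n\RR(1)\to\infty$. By (\ref{det}), the larger model is selected with
probability tending to one, and
\[
L_{\hs}=(1+o_p(1))\frac{VK}{n}=(1+o_p(1))\frac{V}{tP}B_1,\qquad
\RR(v)\le\frac{vK}{n}.
\]
Take the two-point errors of Section \ref{ex:two}. By (\ref{extreme}), there
is asymptotic equality in (\ref{main2}). Letting $t\downarrow1$, we see that
neither constant in (\ref{main1}) can be lowered, however large the other
is made. The same is true if $G$ is required to have a smooth positive
density, as the laws $G_\varsigma$ show. With normal errors, the example
attains the constant $\gamma_\alpha$ in (b).

\section{The restricted model}

We now suppose that a small model is correct, and study how often a larger
one is selected. No moment of $G$ is needed. For normal errors $\rho=1$,
and part (a) below reduces to the formula in \cite[Section 4.1]{fjmp}.

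\begin{theorem}\label{th:nested}
Assume {\bf C1} and {\bf C3}, and let $S_1\subset\cdots\subset S_l$.
\begin{enumerate}
\item[(a)] Let $l=2$ and $\mm\in S_1$, with $p_1$ and $r=p_2-p_1\ge1$ fixed.
Then
\[
\lim_{n\to\infty}\Pr(\hs=1)=\Pr(\chi^2_r<2r/\rho)
\ge\Pr(\chi^2_r<2r/\rho_\alpha).
\]
\item[(b)] Let $p_s=s$ and $l\to\infty$. Suppose that $\mm\in S_{s_0}$ for a
fixed $s_0$, and that $nB_s\to\infty$ for $s<s_0$. Then $\hs-s_0$ converges
in law to a variable $N_\rho$ with
\[
Ez^{N_\rho}=\exp\left(\sum_{j\ge1}\frac{z^j-1}{j}
\Pr(\chi^2_j>2j/\rho)\right),\qquad 0\le z\le1 .
\]
This variable is stochastically at most $N_{\rho_\alpha}$, and
$EN_{\rho_\alpha}$ is bounded by a constant that does not depend on
$\alpha$.
\end{enumerate}
The bounds involving $\rho_\alpha$ are attained by the two-point errors of
Section \ref{ex:two}. For scale mixtures of normal laws they hold with $1$
in place of $\rho_\alpha$.
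\end{theorem}

\begin{proof}
Condition {\bf C2} holds because the list is strictly nested. Consider two
candidates $S_s\subset S_{s'}$ of fixed dimensions that contain $\mm$. Let
$\boldsymbol{e}_1,\ldots,\boldsymbol{e}_j$ be a basis of
$S_{s'}\cap S_s^\perp$ that is orthonormal for the ordinary Euclidean
product. These vectors lie in $W=W-\mm$ and have
$\|\boldsymbol{e}_k\|^2=1/n\le\Delta_n$, so {\bf C3} gives
$\sum_ie_{ki}^4\to0$. By Lyapunov's theorem, the variables
$\boldsymbol{e}_k^T\et/\sqrt V$ converge jointly to independent standard
normal variables $Z_k$. Then (\ref{repC}) gives
\begin{equation}\label{walk}
\frac n\tau(\mathcal{C}_s-\mathcal{C}_{s'})
\overset{L}{\longrightarrow}\sum_{k=1}^j(\rho Z_k^2-2).
\end{equation}
Together with $\rho\le\rho_\alpha$, this proves (a).

In case (b), (\ref{walk}) holds jointly for $s=s_0$ and any finite number of
values $s'=s_0+j$. Since $P>0$, Lemma \ref{le:quad} and (\ref{repC}) show
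that
\[
n\mathcal{C}_s\ge\tfrac12\min(1,P)M\quad
\text{for all $s\in\mathcal{S}_\Gamma$ with $nR_s\ge M$},
\]
outside an event whose upper limiting probability tends to zero as
$M\to\infty$. As $n\mathcal{C}_{s_0}=O_p(1)$, it follows that
$nR_{\hs}=O_p(1)$. So $\Pr(\hs<s_0)\to0$ and $\hs$ is bounded in probability.
Therefore $\hs-s_0$ converges in law to the index $j\ge0$ at which the random
walk in (\ref{walk}) is largest. This index is finite and unique, since the
steps have a continuous law with mean $\rho-2<0$.

For such a walk, let $q_j$ be the probability that it is positive at time
$j$. The index of its maximum has generating function
$\exp(\sum_j(z^j-1)q_j/j)$ \cite{spi}; this identity was applied to AIC in
\cite{shi76,woo}. Thus $N_\rho$ has the law of $\sum_jjX_j$, where the $X_j$
are independent Poisson variables with means $q_j/j$. Each
$q_j=\Pr(\chi^2_j>2j/\rho)$ increases with $\rho$, which gives the stochastic
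order. Finally,
\[
EN_{\rho_\alpha}\le\sum_{j\ge1}\Pr\left(\chi^2_j>j\sqrt{e/2}\right)<\infty,
\]
because $e>2$. The last two assertions follow from (\ref{extreme}) and
Theorem \ref{th:mix}.
\end{proof}

\section{Numerical values}

Table \ref{tab} evaluates the constants. For $\alpha=0.5$, one of the values
that performed best in \cite{fjmp}, the loss is asymptotically at most
$2.25$ times the best least squares risk. For scale mixtures of normal laws
the factor is below $1.2$. One superfluous variable is discarded with
limiting probability above $0.719$, for every $\alpha$ and every $G$
satisfying {\bf C1}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|cccccc|}
\hline
$\alpha$ & $\to0$ & 0.1 & 0.2 & 0.5 & 1 & $\to\infty$\\
\hline
$(1+\alpha)^2$ & 1 & 1.210 & 1.440 & 2.250 & 4.000 & $\infty$\\
$\gamma_\alpha$ & 1 & 1.013 & 1.043 & 1.193 & 1.540 & $\infty$\\
$\rho_\alpha$ & 1 & 1.089 & 1.159 & 1.303 & 1.431 & 1.716\\
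$\rho_\alpha/(2-\rho_\alpha)$ & 1 & 1.195 & 1.379 & 1.870 & 2.513 & 6.031\\
$\Pr(\chi^2_1<2/\rho_\alpha)$ & 0.843 & 0.825 & 0.811 & 0.785 & 0.763 & 0.720\\
\hline
\end{tabular}
\caption{The sharp constants in Theorems \ref{th:oracle} and \ref{th:nested}.}
\label{tab}
\end{center}
\end{table}

By (\ref{rho}), $\rho$ depends only on the weighted law of $U$, in which
remote outliers have almost no weight. This agrees with the simulations in
\cite{fjmp}. For $\alpha\ge0.4$, the correct model was selected there in
$81\%$ to $86\%$ of the samples at every level of contamination.

\section{Conclusions}

We have found the worst-case price of using the normal-theory RP criterion
when the errors are not normal. It is a factor $(1+\alpha)^2$ in prediction
loss. This is also the worst-case price of the estimator in a single
correct model, so selecting with a miscalibrated penalty does not increase
it. The penalty always stays above the minimal one, and hence the number of
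superfluous parameters remains bounded in probability. For scale mixtures
of normal laws, the values computed under normality are valid bounds for
both the loss and the probability of over-fitting.

The results are asymptotic for a fixed error law with a unique best-fitting
parameter, and they do not cover errors whose law varies with the
covariates. If one considers only laws whose best-fitting parameter is
optimal over all $\sigma>0$, the bounds remain valid and $(1+\alpha)^2$ is
sharp up to a term exponentially small in $1/\alpha$ as $\alpha\to0$. We have
not determined the exact constant for that smaller class at a fixed
$\alpha$.

\end{document}
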